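# A modified Mann iterative scheme in Banach spaces: universality in $\ell_p$ ($1<p<\infty$, $p\ne2$) and a characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C[(1-\lambda_n)x_n]$ is the simplest case of a scheme of Bagherboum and Razani. In a Hilbert space it converges strongly to the fixed point of least norm of the nonexpansive mapping $S$. We study it in Banach spaces, keeping the control conditions and the metric projection $P_C$. Let $1<p<\infty$, $p\neq2$. With a suitable $C\subset\ell_p^{2d+1}$ and an affine projection $S$, the scheme reproduces, up to vanishing errors, a Mann iteration with vanishing steps for any prescribed continuous self-mapping of a compact convex subset of $\mathbb R^d$. In particular, its cluster set can be a torus of any dimension. When $\lambda_{n+1}/\lambda_n$ is bounded, we also construct, in every reflexive, strictly convex, non-Hilbert space of dimension at least three, an example that diverges from every starting point. No smoothness or curvature of the norm is assumed. The main tool for this is an inequality that every differentiable strictly convex function of two variables satisfies at a dense set of points.

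**Keywords:** Nonexpansive mapping, metric projection, minimum-norm fixed point, cluster set, strong maximal function.

**MSC(2020):** Primary: 47H09; Secondary: 47J26, 46C15, 26B25.

## 1. Introduction

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. A mapping $S:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $Fix(S)$ denotes its fixed point set. The *cluster set* of a sequence consists of the limits of its norm convergent subsequences. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

We assume that $X$ is reflexive and strictly convex. These are exactly the spaces in which, for every $C$, each $x\in X$ has a unique nearest point $P_Cx$ in $C$. The space is *smooth* if each $x\ne0$ has only one functional $j_x$ with $\|j_x\|=1$ and $j_x(x)=\|x\|$.

Mann's iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nSx_n$ dates from 1953 [9]. To obtain strong convergence in Hilbert spaces, Yao, Liou and Marino [15] modified it in 2009 as follows: $x_1\in C$ and

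$$
(1.1)\qquad \begin{cases} y_n:=P_C[(1-\lambda_n)x_n],\\ x_{n+1}:=(1-\alpha_n)x_n+\alpha_nSy_n,\quad (n\ge1).\end{cases}
$$

In 2014, Bagherboum and Razani [2, Theorem 2.1] added a forward step $I-\lambda A$ for an inverse strongly monotone mapping $A$, and replaced $S$ by a sequence $\{S_n\}$. Their conditions on $\alpha_n,\lambda_n\in(0,1)$ are

$$
0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\qquad \lambda_n\to0,\qquad \sum_{n=1}^\infty\lambda_n=\infty .
$$

We call such parameters *admissible* and put $\gamma_n:=\alpha_n\lambda_n$. Thus $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

The introduction of [2] points to extensions of related results to Banach spaces. Those of Aoyama, Iiduka and Takahashi [1] and of Yao and Maruster [16] assume a sunny nonexpansive retraction onto $C$, which takes the place of $P_C$. This is a severe restriction on $C$. Zegeye and Shahzad [18] approximate minimum-norm zeros of monotone mappings by a different scheme.

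It is natural to ask whether $P_C$ can be kept. In dimension at least three, only Hilbert spaces have all their metric projections nonexpansive (Phelps [11]); see [3] for related difficulties with alternating projections. This does not decide the question. In (1.1) the projection moves its argument by at most $\lambda_n\operatorname{dist}(0,C)$, which has the same order as the gain from the contraction $1-\lambda_n$.

We give two negative answers.

- In $\ell_p$ with $1<p<\infty$ and $p\neq2$, the scheme can follow the Mann dynamics of an arbitrary continuous self-mapping of a finite-dimensional compact convex set (Theorem 2.1). The mapping $S$ is an affine projection, and one choice of $C$ and $S$ serves all admissible parameters. The result is in the spirit of Smale's universality theorem for competing species [13].
- If $\lambda_{n+1}/\lambda_n$ is bounded, the scheme fails in every non-Hilbert space $X$ of dimension at least three (Theorem 2.4). The difficulty is that a smooth, strictly convex surface need not have any point of finite positive curvature (Zamfirescu [17]). Lemma 2.2 supplies a substitute for such points.

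All our examples have $A=0$ and $S_n=S$. They therefore apply to any Banach space version of [2, Theorem 2.1] that keeps the metric projection, whatever replaces inverse strong monotonicity. We do not treat smooth two-dimensional spaces.

We shall use four known results.

**Lemma 1.1.** ([15], [2]) *If $X$ is a Hilbert space, $S$ is nonexpansive, $Fix(S)\ne\emptyset$ and the parameters are admissible, then the sequence (1.1) converges strongly to $P_{Fix(S)}0$.*

**Lemma 1.2.** (Birkhoff and James, see [7]) *Let $E$ be a smooth three-dimensional normed space. If $j_x(y)=0$ implies $j_y(x)=0$ for all nonzero $x,y$, then $E$ is Euclidean.*

**Lemma 1.3.** (Mignot [10]) *Let $V$ be a continuous mapping from an open convex subset of $\mathbb R^2$ into $\mathbb R^2$, with $\langle Vx-Vy,x-y\rangle>0$ for $x\ne y$. Then $V$ is Fréchet differentiable almost everywhere. Since $V$ is injective, the area formula [5, 3.1.8 and 3.2.5] gives $\int_D|\det V'|\le|V(D)|$ for every compact subset $D$ of its domain.*

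Below, rectangles are closed and nondegenerate, with sides parallel to the axes.

**Lemma 1.4.** (Solyanik [14]; see also [6]) *Let $E\subset\mathbb R^2$ have finite measure and let $0<\delta\le1/4$. The points outside $E$ that belong to some rectangle $R$ with $|R\setminus E|<\delta|R|$ form a set of outer measure at most $16\sqrt\delta\,|E|$.*

*Proof.* We recall the argument to fix the constant. Put $\epsilon=\sqrt\delta$. Let $M_1,M_2$ be the uncentered maximal operators in the two variables, and set
$$E_1=\{M_1\chi_E>1-\epsilon\},\qquad E_2=\{M_2\chi_{E_1}>1-\epsilon\}.$$
Then $E\subset E_1\subset E_2$ up to null sets. Covering on each horizontal line by intervals with overlap at most two gives $|E_1\setminus E|\le\frac{2\epsilon}{1-\epsilon}|E|$. The same argument on vertical lines gives
$$|E_2|\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2|E|\le(1+16\epsilon)|E|.$$
If $|R\setminus E|<\epsilon^2|R|$, then a proportion greater than $1-\epsilon$ of the rows of $R$ lie in $E_1$. Hence $R\subset E_2$. $\square$

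## 2. Iterative scheme and failure of convergence

This section contains the two main constructions.

**2.1. The spaces $\ell_p$.** The first construction uses the fact that, for $p\ne2$, the arithmetic mean of two positive numbers and the mean of their $(p-1)$-th powers can be varied independently.

**Theorem 2.1.** *Let $1<p<\infty$ and $p\ne2$. Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $G:K\to K$ be continuous. Put $\bar G=GP_K$, where $P_K$ is the Euclidean projection.*

*There are a closed convex set $C\subset\ell_p^{2d+1}$, an affine nonexpansive mapping $S:C\to C$ with $S^2=S$, and a continuous mapping $\pi:C\to\mathbb R^d$ whose coordinates are quotients of linear functionals, with the following properties. The set $\pi^{-1}(\xi)$ is unbounded for each $\xi\in K$. For all admissible parameters and all $x_1\in C$, the points $\xi_n=\pi x_n$ obtained from (1.1) satisfy*

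$$
(2.1)\qquad \xi_{n+1}=(1-\tau_n)\xi_n+\tau_n(\bar G\xi_n+\varepsilon_n),
$$

*and the following assertions hold:*

1. *$0\le\tau_n<1$, $\tau_n\to0$, $\sum\tau_n=\infty$ and $\varepsilon_n\to0$;*
2. *for fixed parameters, $\sup_n|\varepsilon_n|\to0$ as $\|x_1\|\to\infty$;*
3. *$\{x_n\}$ is bounded, and $\pi$ maps its cluster set homeomorphically onto that of $\{\xi_n\}$.*

*Proof.* Identify $\ell_p^{2d+1}$ isometrically with $\mathbb R\times\mathbb R^d\times\mathbb R^d$ under the norm
$$
\|(h,u,v)\|^p=|h|^p+\frac12\sum_{i=1}^d\big(|u_i+v_i|^p+|u_i-v_i|^p\big).
$$
Let $\mathbf 1=(1,\dots,1)$ and $b=\frac12\mathbf 1$, and define $S(h,u,v)=(h,u,b)$. This affine projection is nonexpansive because $|\cdot|^p$ is convex.

The gradient $D$ of $\|\cdot\|^p/p$ is a homeomorphism of $\mathbb R^{2d+1}$, positively homogeneous of degree $p-1$. For $r_i>0$ and $0<t_i<1$,
$$
D\big(1,r,(r_it_i)_i\big)=\big(1,(r_i^{p-1}m_+(t_i))_i,(r_i^{p-1}m_-(t_i))_i\big),
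$$
where $m_\pm(t)=\frac12[(1+t)^{p-1}\pm(1-t)^{p-1}]>0$. Since $p\ne2$, we have $m_+'(1/2)\ne0$.

We first construct $C$. Put
$$a_0=m_+(1/2),\qquad \rho(\xi)=1+a_0\langle\mathbf 1,\xi\rangle-\tfrac12|\xi-\mathbf 1|^2 .$$
For $\eta\in\mathbb R^d$, let $c_\eta=1+\frac12(|\eta|^2-d)$ and $a_\eta=(a_0+1)\mathbf 1-\eta$. Expanding the squares shows that, for $h>0$,

$$
(2.2)\qquad L_\eta(h,u):=c_\eta h+\langle a_\eta,u\rangle=h\Big[\rho(u/h)+\tfrac12|u/h-\eta|^2\Big].
$$

Let $w_0=(1,\mathbf 1,b)$ and $x^*=(h^*,h^*\mathbf 1,b)$, where $h^*=1/\rho(\mathbf 1)<1$. Then $\|x^*\|<\|w_0\|$. Hence there is a closed ball $\Psi$ centered at $Dw_0$ such that each $\psi\in\Psi$ has positive coordinates, and $D^{-1}\psi$ is a positive multiple of a vector $w(\psi)=(1,r(\psi),s(\psi))$ satisfying

$$
(2.3)\qquad 0\le r_i(\psi)\le2,\qquad \|x^*\|\le\|w(\psi)\|,\qquad 0\le\|x^*\|\,s_i(\psi)\le\tfrac12\|w(\psi)\|.
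$$

The mapping $r$ is uniformly continuous on $\Psi$.

The theorem is invariant under translations and homotheties of $\mathbb R^d$. We may therefore assume that $K$ lies in as small a neighborhood of $\mathbf 1$ as we wish. For $\eta\in K$, the equations
$$c_\eta\,G_i(\eta)^{p-1}m_+(t_i)=(a_\eta)_i$$
then have solutions $t_i$ near $1/2$ that depend continuously on $\eta$. With these solutions,
$$
\psi_\eta:=c_\eta D\big(1,G(\eta),(G_i(\eta)t_i)_i\big)=(c_\eta,a_\eta,\zeta_\eta)\in\Psi,\qquad r(\psi_\eta)=G(\eta),
$$
where $\zeta_\eta$ denotes the last component. Define
$$
\Phi(h,u,v)=\min_{\eta\in K}\{L_\eta(h,u)+\langle\zeta_\eta,v-b\rangle\},\qquad L(h,u)=\min_{\eta\in K}L_\eta(h,u),
$$
$$
C_0=\{\Phi\ge1\},\qquad C=\{(h,u,v)\in C_0:\ 0\le u_i\le2h,\ 0\le v_i\le\tfrac12\ \text{ for all }i\}.
$$
Both sets are closed and convex, and $x^*\in C$ by (2.2).

Since $\zeta_\eta$ has positive coordinates, $L\ge\Phi\ge1$ on $C$. Thus $S(C)\subset C$. On the cone $0\le u_i\le 2h$, the function $L$ lies between two positive multiples of $h$. It follows that $h\ge h_0$ on $C$ for some $h_0>0$, and that $(h,h\xi,b)\in C$ for $\xi\in K$ and all large $h$. We set $\pi(h,u,v)=u/h$.

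Next we compute the projection. Let $x\in C$, $0<\lambda<1$ and $y=P_{C_0}[(1-\lambda)x]$. If $y\ne(1-\lambda)x$, then $\Phi(y)=1$. Since $\Phi$ is concave and takes values greater than one, the Lagrange multiplier rule applies. It shows that $D(y-(1-\lambda)x)$ is a positive multiple of a convex combination $\psi$ of those $\psi_\eta$ for which $\eta$ attains the minimum in $\Phi(y)$. In either case,
$$
y=(1-\lambda)x+\lambda\theta\,w(\psi),\qquad \theta\ge0,\quad\psi\in\Psi .
$$
Comparison with $(1-\lambda)x+\lambda x^*\in C_0$ gives $\theta\|w(\psi)\|\le\|x^*\|$. By (2.3), $\theta\le1$ and $0\le\theta s_i(\psi)\le\frac12$. Therefore $y\in C$, and so $y=P_C[(1-\lambda)x]$.

Write $x_n=(h_n,u_n,v_n)$, and let $\theta_n$ and $r_n$ be the values of $\theta$ and $r(\psi)$ at step $n$. When $\theta_n=0$, put $r_n=\bar G\xi_n$. The scheme becomes
$$
h_{n+1}=(1-\gamma_n)h_n+\gamma_n\theta_n,\qquad u_{n+1}=(1-\gamma_n)u_n+\gamma_n\theta_nr_n,
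$$
$$
v_{n+1}-b=(1-\alpha_n)(v_n-b).
$$
Hence (2.1) holds with $\tau_n=\gamma_n\theta_n/h_{n+1}\in[0,1)$ and $\varepsilon_n=r_n-\bar G\xi_n$. We have $\tau_n\le\gamma_n/h_0\to0$. Moreover,
$$
\prod_{k\le n}(1-\tau_k)=\frac{h_1}{h_{n+1}}\prod_{k\le n}(1-\gamma_k)\to0,
$$
so $\sum\tau_n=\infty$.

Now we estimate $\varepsilon_n$. Suppose that $\theta_n>0$, and write $y_n=(h',h'\xi',v')$. Then
$$
|\xi'-\xi_n|\le\frac{2\sqrt d\,\lambda_n}{h_0},\qquad |v'-b|\le\Big(\lambda_n+\prod_{k<n}(1-\alpha_k)\Big)|b| .
$$
By (2.2), any $\eta$ attaining the minimum in $\Phi(y_n)$ minimizes $\frac{h'}2|\xi'-\eta|^2+\langle\zeta_\eta,v'-b\rangle$ over $K$. Since
$$|\xi'-\eta|^2\ge|\xi'-P_K\xi'|^2+|\eta-P_K\xi'|^2,$$
we obtain
$$
h_0|\eta-P_K\xi'|^2\le4\,|v'-b|\max_{\eta'\in K}|\zeta_{\eta'}| .
$$
All these $\eta$ therefore lie within $o(1)$ of $P_K\xi_n$, uniformly in $x_1$. Uniform continuity of $\eta\mapsto\psi_\eta$ and of $r$ shows that $\varepsilon_n\to0$, uniformly in $x_1$. This proves (1).

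If $\theta_n>0$, the equality $\Phi(y_n)=1$ bounds $h'$ by a constant independent of $n$ and $x_1$. On the other hand,
$$h'\ge(1-\lambda_n)h_1\prod_{k<n}(1-\gamma_k).$$
Given $n_0$, we thus have $\theta_n=0$ and $\varepsilon_n=0$ for all $n\le n_0$ once $h_1$ is large. Since $\|x_1\|\to\infty$ in $C$ forces $h_1\to\infty$, the uniform estimate above proves (2).

Finally, $h_n\le\max\{h_1,1\}$, so $\{x_n\}$ is bounded. Put $l_n=L(h_n,u_n)\ge1$. If $\theta_n=0$, then $l_{n+1}=(1-\gamma_n)l_n$. If $\theta_n>0$, then $l_{n+1}=1+o(1)$: indeed $\Phi(y_n)=1$, $v'\to b$, and the first two components of $y_n$ and $x_{n+1}$ differ by $O(\lambda_n)$. The second case occurs infinitely often, so $l_n\to1$. The cluster set therefore lies in $C\cap\{L=1,\ v=b\}$, on which $\pi$ is injective by homogeneity of $L$. Compactness gives (3). $\square$

**2.2. Arbitrary norms.** For a general norm we must first find enough nonexpansive mappings that fix a line. They will come from the following inequality.

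**Lemma 2.2.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be differentiable and strictly convex, with partial derivatives $\varphi_1,\varphi_2$. Every nonempty open set contains a point $u$ for which there are $\theta\in\mathbb R$ and $c>0$ such that*

$$
(2.4)\qquad \big|(\Delta u_1-\theta\Delta u_2)(\Delta\varphi_2+\theta\Delta\varphi_1)\big|\le c\,(\Delta u_1\Delta\varphi_1+\Delta u_2\Delta\varphi_2)
$$

*for all $u'$ near $u$. Here $\Delta$ denotes the increment from $u$ to $u'$.*

*Proof.* We use the partial Legendre transform (see [12, Section 33]). The mapping $u\mapsto(a,b)=(\varphi_1(u),u_2)$ is continuous and injective, so it is a homeomorphism onto an open set. Choose an open square $\Omega$ in the image of the given open set. On $\Omega$, put
$$
L(a,b)=\max_s\{as-\varphi(s,b)\}=au_1-\varphi(u).
$$
This function is convex in $a$, concave in $b$ and of class $C^1$, with $L_a=u_1$ and $L_b=-\varphi_2(u)$. For distinct $\zeta,\zeta'\in\Omega$, strict convexity gives
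$$
q:=\Delta u_1\Delta a+\Delta\varphi_2\Delta b>0 .
$$
Thus Lemma 1.3 applies to $(L_a,-L_b)$. At almost every point, $L$ is twice Fréchet differentiable and so has a symmetric Hessian. At these points put $\theta=L_{ab}$.

Suppose that $\Delta a\Delta b\neq0$. Let $R$ be the rectangle with opposite corners $\zeta,\zeta'$, and set
$$\theta_R=\frac{\Delta u_1}{\Delta b},\qquad \eta=\frac q{|\Delta a\Delta b|}.$$
We claim that, if $\eta\le\epsilon<1/8$, then

$$
(2.5)\qquad \big|R\cap\{|\theta-\theta_R|>\sqrt\epsilon\}\big|\le20\,\epsilon^{1/3}|R| .
$$

To see this, define on $[0,1]^2$
$$
M(s,t)=\frac{L(\zeta+(s\Delta a,t\Delta b))-L(\zeta)-sL_a(\zeta)\Delta a-tL_b(\zeta)\Delta b-st\,\theta_R\Delta a\Delta b}{|\Delta a\Delta b|}.
$$
It is convex in $s$ and concave in $t$. Both $M$ and its gradient vanish at $(0,0)$, and its gradient at $(1,1)$ is $(0,-\eta)$. With $\beta=M(1,1)$, the tangent inequalities on the four sides give
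$$
M(s,0)\ge0,\qquad M(0,t)\le0,\qquad M(s,1)\ge\beta,\qquad M(1,t)\le\beta+\eta .
$$
The corners $(0,1)$ and $(1,0)$ show that $-\eta\le\beta\le0$. Concavity in $t$ now gives $M\ge-\eta$, and convexity in $s$ gives $M\le\eta$.

Let $d=\epsilon^{1/3}$. On $[d,1-d]^2$ we have $|M_s|,|M_t|\le2\epsilon/d$. The mapping $(M_s,-M_t)$ is still strictly monotone, since the term in $st$ contributes a skew linear mapping. Its Jacobian is
$$M_{st}^2-M_{ss}M_{tt}\ge M_{st}^2=(\theta-\theta_R)^2 .$$
By Lemma 1.3, the integral of $M_{st}^2$ over $[d,1-d]^2$ is at most $16\epsilon^2/d^2$. The set in (2.5) therefore occupies a proportion at most $16\epsilon/d^2+4d=20\epsilon^{1/3}$ of $R$. This proves the claim.

Estimate (2.5) concerns most points of $R$, whereas we need information at its corner. Let $N_k$ be the set of points $\zeta\in\Omega$ of twice differentiability for which some $\zeta'\in\Omega$ gives
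$$\Delta a\Delta b\ne0,\qquad \eta\le4^{-k},\qquad |\theta(\zeta)-\theta_R|>3\cdot2^{-k}.$$
Fix a large $k$, and for $i\in\mathbb Z$ put
$$E_i=\{\zeta\in\Omega:|\theta(\zeta)-i2^{-k}|\le2\cdot2^{-k}\}.$$
Each point belongs to at most five of these sets. Given $\zeta\in N_k$ and a corresponding $R$, choose $i$ with $|\theta_R-i2^{-k}|\le2^{-k}$. Then $\zeta\in R\setminus E_i$, while (2.5) gives $|R\setminus E_i|<25\cdot4^{-k/3}|R|$. By Lemma 1.4, the outer measure of $N_k$ is at most
$$
80\cdot2^{-k/3}\sum_i|E_i|\le400\cdot2^{-k/3}|\Omega| .
$$
These numbers are summable. Hence we can fix a point $\zeta$ of twice differentiability and an integer $k_0\ge1$ such that $\zeta\notin N_k$ for all $k\ge k_0$.

Put $\theta=\theta(\zeta)$, $U=\Delta u_1-\theta\Delta b$ and $V=\Delta\varphi_2+\theta\Delta a$. Then $q=U\Delta a+V\Delta b$. We must bound $|UV|$ by a multiple of $q$ for $\zeta'\neq\zeta$ near $\zeta$.

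Suppose first that $q\le4^{-k_0}|\Delta a\Delta b|$. Choose $k\ge k_0$ with $4^{-k-1}<\eta\le4^{-k}$. Then $|\theta-\theta_R|\le6\sqrt\eta$. Since
$$U=(\theta_R-\theta)\Delta b,\qquad V=q/\Delta b+(\theta-\theta_R)\Delta a,$$
we get
$$
|UV|\le|\theta-\theta_R|\,q+|\theta-\theta_R|^2|\Delta a\Delta b|\le42\,q .
$$

Suppose next that $q>4^{-k_0}|\Delta a\Delta b|$. Differentiability of $\nabla L$ at $\zeta$ gives $|U|,|V|\le c_1\max\{|\Delta a|,|\Delta b|\}$ for $\zeta'$ near $\zeta$. If $|\Delta a|\ge|\Delta b|$, then
$$
|UV|\le c_1|U\Delta a|\le c_1(q+|V\Delta b|)\le(c_1+c_1^24^{k_0})\,q .
$$
The case $|\Delta b|\ge|\Delta a|$ is symmetric. $\square$

**Lemma 2.3.** *Let $E$ be a smooth, strictly convex, three-dimensional normed space. For a dense set of unit vectors $e$, there are nonzero $\nu\in E$ and $g\in E^*$ with $j_e(\nu)=g(e)=g(\nu)=0$ such that the linear mappings*
$$
T_sx=\tfrac12\big(x+j_e(x)e\big)+s\,g(x)\nu,\qquad |s|\le1,
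$$
*are nonexpansive.*

*Proof.* Take a unit vector $e_0$ and a two-dimensional subspace $W$ not containing it. Apply Lemma 2.2 to $\varphi(u)=\|e_0+u\|$ on $W$, near $u=0$, and normalize the resulting point. Both sides of (2.4) scale in the same way. We obtain a unit vector $e$ arbitrarily close to $e_0$, a vector $\nu_0=(\theta,1)\in W$ and a functional $g=(1,-\theta)$ on $W$ such that
$$
|g(u)\,(j_x-j_e)(\nu_0)|\le c\,(j_x-j_e)(u)
$$
for $x=e+u$ with $u\in W$ small. Extend $g$ by $g(e)=0$. Put $Qx=j_e(x)e$ and $\nu=\nu_0-Q\nu_0$. Then $\nu\ne0$ and $j_e(\nu)=g(\nu)=0$.

For small $u$, the numbers $r=j_e(x)/\|x\|$ and $r'=j_x(e)$ lie in $[0,1]$. We have
$$
(j_x-j_e)(u)=\|x\|(1-r)+(1-r'),\qquad j_x(x-Qx)=\|x\|(1-rr'),
$$
$$
j_x(\nu)=(j_x-j_e)(\nu_0)+j_e(\nu_0)(1-r').
$$
Since $1-rr'\ge\max\{1-r,1-r'\}$, there is $c'>0$ such that

$$
(2.6)\qquad |g(x)j_x(\nu)|\le c'\,j_x(x-Qx)
$$

for these $x$. By homogeneity, (2.6) holds near $\pm e$ on the unit sphere. On the rest of the sphere, $j_x(x-Qx)\ge1-|j_e(x)|$ is bounded away from zero, by strict convexity and compactness. After increasing $c'$, (2.6) holds for all $x\ne0$. After multiplying $g$ by a small positive number, we may take $c'=1/4$.

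Let $Nx=g(x)\nu$ and $|s|\le1$. By (2.6),
$$
\|(2I-Q-4sN)x\|\ge j_x(2x-Qx-4sNx)\ge\|x\| .
$$
Since $Q^2=Q$ and $QN=NQ=N^2=0$, the inverse of $2I-Q-4sN$ is $T_s$. $\square$

**Theorem 2.4.** *Let $X$ be a reflexive, strictly convex Banach space of dimension at least three that is not a Hilbert space. Let the parameters be admissible, with $\sup_n\lambda_{n+1}/\lambda_n<\infty$. Then there are a closed convex set $C\subset X$ and a nonexpansive mapping $S:C\to C$, whose fixed point set is a line, such that the sequence (1.1) fails to converge weakly for every $x_1\in C$.*

*Proof.* We let $S$ behave differently on widely separated scales, a device familiar from examples such as those in [8].

Suppose that compact intervals $I_n\subset(0,\infty)$ are given, with $\max I_n\to0$. Choose finite blocks $B_1<B_2<\cdots$ of consecutive integers with $\sum_{n\in B_i}\gamma_n\ge i$. Place them so far apart that the convex hulls $J_i$ of $\bigcup_{n\in B_i}I_n$ satisfy $\max J_{i+1}\le\frac12\min J_i$. Define

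$$
(2.7)\qquad \sigma(z)=z/2\ \text{ on }J_i\ \text{ for odd }i,\qquad \sigma(z)=0\ \text{ on }J_i\ \text{ for even }i .
$$

Extend $\sigma$ affinely across the gaps, by zero on $(-\infty,0]$, and by a constant to the right of $J_1$. Then $\sigma$ is nonnegative and 1-Lipschitz.

We shall use the following observation. Suppose that a bounded real sequence satisfies
$$t_{n+1}=(1-\gamma_n)t_n+\gamma_nc+\epsilon_n,$$
and that $\sum_{n\in B_i}|\epsilon_n|\to0$ along infinitely many $i$. Then $c$ is a cluster point of $\{t_n\}$, because $\prod_{n\in B_i}(1-\gamma_n)\le e^{-i}$.

*Case 1: $X$ is not smooth.* There are a unit vector $e$ and functionals $j$ and $g\ne0$ with $j(e)=1$, $g(e)=0$ and $\|j+sg\|\le1$ for $|s|\le1$. Choose $x^\circ$ with $j(x^\circ)=0$ and $g(x^\circ)=-1$. Take $I_n=\{\lambda_n\}$ in (2.7), and put
$$
C=X,\qquad Sx=x^\circ+\big[j(x)+\sigma(g(x)+1)\big]e .
$$
Each difference $Sx-Sx'$ equals $(j+sg)(x-x')\,e$ for some $|s|\le1$. Hence $S$ is nonexpansive, and $Fix(S)=x^\circ+\mathbb Re$.

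For $t_n=j(x_n)$ and $z_n=g(x_n)+1$, we have
$$
z_{n+1}=(1-\alpha_n)z_n,\qquad t_{n+1}=(1-\gamma_n)t_n+\alpha_n\sigma\big(\lambda_n+(1-\lambda_n)z_n\big).
$$
Since $\sum|z_n|<\infty$, the sequence $\{t_n\}$ is bounded. By the observation, both $1/2$ and $0$ are cluster points of it. Thus $\{x_n\}$ does not converge weakly.

*Case 2: $X$ is smooth.* The parallelogram law fails in some three-dimensional subspace $E$, and we work in $E$. By Lemma 1.2, there are unit vectors $m_0,e_0$ with $j_{m_0}(e_0)=0$ and $j_{e_0}(m_0)\ne0$.

Take $e,\nu,g$ from Lemma 2.3, with $e$ close to $e_0$. Since $\nu\notin\mathbb Re$, there is a norm-one functional $f$ close to $j_{m_0}$ with $f(e)=0$ and $f(\nu)\ne0$. The mapping $x\mapsto j_x$ is a homeomorphism between the unit spheres of $E$ and $E^*$. So $f=j_m$ for a unit vector $m$ close to $m_0$, and we can ensure that
$$c:=j_e(m)\ne0 .$$
Rescale $\nu$ and $g$ by reciprocal factors so that $f(\nu)=1$.

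Put $a=\inf\alpha_n>0$, $\kappa=1-a/2$ and $\Lambda=\sup\lambda_{n+1}/\lambda_n$. Fix $Z\ge\max\{2|g(m)|,8\Lambda/a\}$. The functions
$$
t=j_e(x),\qquad h=f(x)-1,\qquad z=g(x)+Z
$$
are affine coordinates on $E$. Construct $\sigma$ from the intervals
$$
I_n=\Big[\tfrac12Z\lambda_n,\ \tfrac32Z\sum_{k\le n}\kappa^{n-k}\lambda_k\Big],
$$
and define
$$
C=\{x\in E:h\ge0\},\qquad S(t,h,z)=\big(t,\ h/2+\sigma(z),\ z/2\big).
$$
Then $S(C)\subset C$ and $Fix(S)=\{h=z=0\}$. Each difference $Sx-Sx'$ equals $T_s(x-x')$ for some $|s|\le1$, so $S$ is nonexpansive.

Let $x_n=(t_n,h_n,z_n)$. Since $\|f\|=\|m\|=f(m)=1$,
$$
y_n=(1-\lambda_n)x_n+\mu_nm,\qquad \mu_n=\max\{0,\lambda_n-(1-\lambda_n)h_n\}.
$$
Consequently,

$$
(2.8)\qquad t_{n+1}=(1-\gamma_n)t_n+c\,\alpha_n\mu_n,\qquad 0\le\mu_n\le\lambda_n .
$$

In particular, the distance from $t_n$ to the interval between $0$ and $c$ tends to zero.

The $z$-coordinate of $y_n$ is $z_n'=(1-\lambda_n)z_n+d_n$, where
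$$d_n=Z\lambda_n+\mu_ng(m)\in[\tfrac12Z\lambda_n,\tfrac32Z\lambda_n].$$
Also $z_{n+1}=\kappa_nz_n+\frac12\alpha_nd_n$ with $0\le\kappa_n\le\kappa$. Iterating this relation and using $\kappa\ge1/2$, we find that $z_n\to0$ and
$$
\operatorname{dist}(z_n',I_n)\le\delta_n:=|z_1|\kappa^{n-1}.
$$
The $h$-coordinate of $y_n$ lies in $[0,h_n]$. Therefore

$$
(2.9)\qquad a\,\sigma(z_n')\le h_{n+1}\le\kappa h_n+\sigma(z_n'),
$$

and $h_n\to0$.

On even blocks, $\sigma(z_n')\le\delta_n$. By (2.9), $\sum_{n\in B_i}h_n\to0$ along even $i$. Since $0\le\lambda_n-\mu_n\le h_n$, relation (2.8) and the observation show that $c$ is a cluster point of $\{t_n\}$.

If $n$ belongs to an odd block, (2.9) gives
$$
h_{n+1}\ge aZ\lambda_n/4-\delta_n\ge2\lambda_{n+1}-\delta_n .
$$
As soon as $\lambda_{n+1}\le1/2$, this implies $\mu_{n+1}\le\delta_n$. The first term $\mu_n\le\lambda_n$ of each block also tends to zero. Hence $\sum_{n\in B_i}\mu_n\to0$ along odd $i$, and $0$ is a cluster point of $\{t_n\}$.

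Finally, $t_{n+1}-t_n\to0$. The cluster set of $\{x_n\}$ is therefore the segment joining $(0,0,0)$ to $(c,0,0)$, whatever the starting point. $\square$

## 3. Applications

We now use Theorem 2.1 to produce recurrent motion, and Theorem 2.4 to characterize Hilbert spaces.

**3.1. Cycles and tori.** Relation (2.1) is a perturbed Euler scheme for $\dot\xi=\bar G\xi-\xi$. Every continuous vector field $V$ with compact support occurs in this way on a large ball $K$, by taking $G=I+V$. The next result treats one such motion in detail. Its last step is a standard invariance argument from stochastic approximation [4].

**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$ and $k\ge1$. There are a closed convex set $C\subset\ell_p^{4k+1}$ and an affine nonexpansive projection $S:C\to C$ with the following property. For all admissible parameters, there is a nonempty relatively open set of starting points in $C$ for which the cluster set of (1.1) is homeomorphic to the $k$-dimensional torus.*

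*Proof.* Choose $\omega_1,\dots,\omega_k\in(0,1]$ linearly independent over $\mathbb Q$. Apply Theorem 2.1 to
$$
K=\{z\in\mathbb C^k:|z_l|\le2\text{ for all }l\},\qquad G(z)_l=\frac{(1+i\omega_l)z_l}{\max\{|z_l|,1/2\}} .
$$
Consider starting points for which all coordinates of $\xi_1$ have modulus greater than $1/2$, and whose norm exceeds a bound ensuring $\sup_n|\varepsilon_n|\le1/2$. They form a nonempty relatively open subset of $C$.

Fix $l$, and let $z_n$ be the $l$-th coordinate of $\xi_n$. As long as $|z_n|\ge1/2$,
$$
z_{n+1}=\frac{z_n}{|z_n|}\Big[(1-\tau_n)|z_n|+\tau_n(1+i\omega_l+\varepsilon_n')\Big],\qquad |\varepsilon_n'|\le|\varepsilon_n| .
$$
The bracket has real part at least $1/2$, so this formula holds for all $n$. Its imaginary part is $O(\tau_n)$. Hence
$$|z_{n+1}|=(1-\tau_n)|z_n|+\tau_n(1+o(1)),$$
and $|z_n|\to1$. The argument of $z_n$ then increases by $\tau_n(\omega_l+o(1))$ at step $n$.

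Suppose that $\xi_{n_r}\to w$, and let $T>0$. Choose $n_r'>n_r$ with $\sum_{n_r\le n<n_r'}\tau_n\to T$. Then $\xi_{n_r'}\to(e^{i\omega_lT}w_l)_l$. By Kronecker's theorem, the cluster set of $\{\xi_n\}$ is the whole torus $\{|w_1|=\dots=|w_k|=1\}$. Theorem 2.1(3) completes the proof. $\square$

For $k=1$ the cluster set is a simple closed curve in $\ell_p^5$. All these examples embed isometrically in $\ell_p$ and in $L^p[0,1]$.

**3.2. A characterization of Hilbert spaces.** The restriction on $\{\lambda_n\}$ below holds, in particular, for every nonincreasing sequence.

**Theorem 3.2.** *Let $X$ be a reflexive, strictly convex Banach space of dimension at least three. Fix admissible parameters with $\sup_n\lambda_{n+1}/\lambda_n<\infty$. The following assertions are equivalent:*

1. *$X$ is a Hilbert space;*
2. *for every $C$, every nonexpansive $S:C\to C$ with a fixed point and every $x_1\in C$, the sequence (1.1) converges strongly to the fixed point of least norm;*
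3. *for every such $C$ and $S$, the sequence (1.1) converges weakly for at least one $x_1\in C$.*

*Proof.* Lemma 1.1 gives (1)$\Rightarrow$(2). The implication (2)$\Rightarrow$(3) is immediate, and Theorem 2.4 gives (3)$\Rightarrow$(1). $\square$

## 4. A numerical example

For $\ell_3^3$, the vectors and functionals in Theorem 2.4 can be written down explicitly.

**Example 4.1.** Let $X=\ell_3^3$ and $\alpha_n=1/5$, and take $\lambda_n=9/(10n)$ as in [2, Section 4]. Put
$$
e=3^{-1/3}(1,1,1),\qquad m=\tfrac16(3,4,-5),\qquad f=j_m=\tfrac1{36}(9,16,-25),
$$
$$
\nu=\tfrac{36}7(-1,1,0),\qquad g=\tfrac7{432}(1,1,-2).
$$
Then $f(e)=g(e)=g(\nu)=j_e(\nu)=0$ and $f(\nu)=1$. The mapping $Qx=j_e(x)e$ replaces each coordinate by the mean of the three. Since $|\nu_ig_l|\le1/6$ for all $i,l$, the matrices $T_s$ with $|s|\le1$ are doubly stochastic, and so they are nonexpansive.

Let $x^\circ=(-4849,4022,827)$. Then $j_e(x^\circ)=0$ and $f(x^\circ)=1$. The number $Z=-g(x^\circ)=5789/144$ exceeds both $8\Lambda/a=40$ and $2|g(m)|$. With $\sigma$ chosen as in Case 2 of Theorem 2.4, the data are
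$$
C=\{x:9x^{(1)}+16x^{(2)}-25x^{(3)}\ge36\},
$$
$$
Sx=\tfrac12(x+Qx+x^\circ)+\sigma\big(g(x-x^\circ)\big)\nu .
$$
For every starting point in this half-space, the cluster set of (1.1) is the segment from $x^\circ$ to $x^\circ+\frac19(1,1,1)$. The sum of the coordinates of $x_n$ has lower limit $0$ and upper limit $1/3$.
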